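# How much perplexity does t-SNE need to draw a circle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embeddings such as t-SNE are used to display continuous trajectories, and the usual remedy for a distorted trajectory is to raise the perplexity. We ask how far it must be raised in the simplest case, $n$ equally spaced points on a circle. For the exact t-SNE loss with Gaussian affinities, we prove that the undistorted circle changes from a saddle point into a local minimizer at perplexity $(1.417\ldots+o(1))\,n^{2/3}$. Well below this threshold a new artifact appears: the trajectory splits into two concentric circles. At polynomially growing perplexity, nearly $2^n$ ways of dividing the points between the two circles give local minimizers. The cause is an identity, valid for every dataset, that forces stable embeddings to have transverse thickness. It comes from the convention that a point has no affinity to itself. Without that convention, a constant perplexity makes the circle stable.

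## 1 Introduction

Differentiation and the cell cycle trace out curves in single-cell data, and t-SNE [2] is a standard way of drawing them. The picture depends strongly on the perplexity, which sets the effective number of neighbors of each cell.

Ma, Li, Hu and Yu [1] study this dependence. Their method, NESS, raises the perplexity until the nearest-neighbor graphs of randomly initialized embeddings agree, searching by default between $10$ and $10\log n$. Their theory treats a discrete circle with uniform affinities on a bounded number of neighbors. Assuming that the optimal embedding has scaling factor $n^\tau$ with $0<\tau<1$, they conclude that its bilipschitz distortion diverges. This suggests a question: at what perplexity does the undistorted circle become a possible output at all?

Existing theory does not decide this. Analyses of early exaggeration concern clustered data [3, 4]. Large-sample limits have been derived for perplexity proportional to $n$ [5] and for sparser graphs [6, 7]. Recent work shows that the energy has many critical points [8], and that optimal embeddings of high-dimensional spheres collapse [9]. The effect found here comes from the terms omitted from the diagonal of the loss, whose weight vanishes as the perplexity grows.

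We give four results: a thickness inequality for arbitrary data, the sharp threshold for the circle, a family of minimizers below the threshold, and a repair. Several tools are borrowed. The splitting of a Hessian into stress and stretching terms comes from rigidity theory [10]. Fourier analysis of particle rings appears in [11], a zigzag transition is known for ion chains [12], and second variations are used in [13] to bound the dimension of energy minimizers. Our counting argument comes from spectral-null codes [14]. Self-affinities appear, for other purposes, in [15].

## 2 Results

Write $K$ for the perplexity. Formal statements are given in Methods.

**An embedding that fits imperfectly cannot be thin.** Each pair of cells acts as a spring whose stiffness, or stress, may be positive or negative. At any critical point of t-SNE the stresses sum to exactly zero. Some sideways displacement therefore lowers the loss, unless nearby cells already have enough transverse spread to resist it (Theorem 1). In particular, whatever the data, no local minimizer with positive loss lies on a line.

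**The true circle becomes stable at perplexity $1.417\,n^{2/3}$.** Heuristically, stability requires a local transverse variance of order $1/K$. The embedded circle has radius of order $n/K$, so its curvature supplies a variance of order $(K/n)^2$. These balance at $K\asymp n^{2/3}$. Theorem 2 proves this and identifies the constant. Below the threshold the circle has almost $n$ unstable directions. At bounded perplexity, every local minimizer is distorted, with no assumption on its scale.

For $n=2000$, the size of the simulations in [1], the leading-order threshold is about $225$, whereas $10\log n\approx76$.

**Below the threshold, the trajectory doubles.** For $1\ll K\ll n^{2/3}$, there is a local minimizer in which cells alternate between two concentric circles, about $1.57/\sqrt K$ apart (Theorem 3). When $K$ grows like a power of $n$, exponentially many other assignments of cells to the circles are also local minimizers. Their nearest-neighbor graphs differ, although the data are noiseless and perfectly regular.

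These embeddings have distortion about $0.232\sqrt K$, and their scaling factors can grow like $n^\tau$. Yet the distance between consecutive cells tends to zero. Diverging distortion therefore need not indicate a gap.

**Self-affinities remove the instability.** The leading negative term in the Hessian is the difference between the input and output affinities that a cell would have with itself. If both are kept in the loss, that term cancels. The true circle is then a local minimizer from a constant perplexity onward (Theorem 4).

## 3 Discussion

For the circle, no constant or logarithmic perplexity makes the undistorted embedding stable at large sample size. The obstruction is a normalization convention, and changing it costs essentially no computation.

The results have limits. Above the threshold we prove local, not global, optimality. Below it we construct minimizers, but we do not classify all of them or determine which ones random initialization selects. Theorems 2–4 are asymptotic and concern equally spaced data and untruncated affinities.

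Doubling is also a fine-scale artifact, distinct from the large fragments shown in [1]. The two circles are only about $0.23\sqrt K$ cell spacings apart. At ordinary perplexities we expect a stability score based on 50 neighbors to miss it.

## 4 Methods

### 4.1 The t-SNE Loss and a Thickness Inequality

Let $p_{jl}=p_{lj}\ge0$, for $j\ne l$, be input affinities, scaled to sum to $n$. For an embedding $y=(y_j)\in(\mathbb R^2)^n$, put

$$s_{jl}=|y_j-y_l|^2,\qquad w_{jl}=\frac1{1+s_{jl}},\qquad q_{jl}=\lambda w_{jl},\qquad \lambda=\frac n{\sum_{j\ne l}w_{jl}}.$$

The t-SNE loss and the *stresses* are

$$\mathcal E(y)=\frac1n\sum_{j\ne l}p_{jl}\log\frac{p_{jl}}{q_{jl}},\qquad \omega_{jl}=(p_{jl}-q_{jl})w_{jl}.$$

A critical point is *stable* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. Every local minimizer is stable. A stable point whose Hessian vanishes only on infinitesimal rigid motions is a local minimizer, which we call *nondegenerate*.

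**Theorem 1 (thickness).** *For any input affinities, let $y$ be stable with $\mathcal E(y)>0$. Then for all unit vectors $\nu_1,\dots,\nu_n$,*

$$\sum_{j\ne l}q_{jl}w_{jl}^2\langle y_j-y_l,\nu_j\rangle^2\ \ge\ \frac{\sum_{j\ne l}\omega_{jl}^2\langle\nu_j,\nu_l\rangle^2}{16\max_j\sum_{l\ne j}|\omega_{jl}|}.\tag{1}$$

*In particular, $y$ does not lie on a line.*

*Proof.* See Section A of the Supplemental Notes.

### 4.2 The Perplexity Threshold for the Discrete Circle

Identify $\mathbb R^2$ with $\mathbb C$, and let the data be $e^{i\theta_j}$, where $\theta_j=2\pi j/n$. By symmetry, t-SNE gives all cells the same bandwidth $\sigma$. Thus

$$p_{jl}=p(\theta_l-\theta_j),\qquad p(\theta)=p_0\exp\{(\cos\theta-1)/\sigma^2\},$$

where $p_0$ is chosen so that $\sum_{l\ne j}p_{jl}=1$. The perplexity $K=\exp(-\sum_{l\ne j}p_{jl}\log p_{jl})$ may depend on $n$. All limits are as $n\to\infty$.

As in [1], the *scaling factor* $S$ and the *distortion* $L$ are defined by letting $S$ and $SL$ be the smallest and largest of the ratios $|y_j-y_l|/|e^{i\theta_j}-e^{i\theta_l}|$. If two cells coincide, set $L=\infty$. Up to isometry, the embeddings with $L=1$ are the *true circles* $y_j=Re^{i\theta_j}$, with $R>0$.

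Let $G$ be standard normal, and let $z=0.6120\ldots$ be the unique positive solution of $\mathbb E[z^2/(z^2+G^2)]=1/2$. Define

$$\delta=\frac1\pi-\frac z{\sqrt{2\pi}}\approx0.0742,\qquad I=\frac12-\frac{z^2}4\approx0.4064,\qquad h_K=\frac{\sqrt{2\pi e}}{zK},$$

$$c_*=\frac{\sqrt{2\pi e}}z\Big(\frac\delta{2\pi^2I}\Big)^{1/3}=1.417\ldots$$

**Theorem 2 (sharp threshold).**

*(a) If $K$ is bounded, there is $c>0$ such that, for large $n$, every stable embedding has $L\ge1+c$. The same holds for the uniform affinities of [1] with a fixed number of neighbors.*

*(b) If $K\to\infty$ and $K=o(n)$, then for large $n$ exactly one radius $R$ gives a critical true circle, and $R\sim nh_K/2\pi$.*

- *If $\liminf K/n^{2/3}>c_*$, this circle is a nondegenerate local minimizer.*
- *If $\limsup K/n^{2/3}<c_*$, it is a strict saddle with at least $(1-o(1))n$ negative Hessian eigenvalues.*

*Proof.* See Section B.2.

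For a $C^2$ function with Hessian norm at most $\ell$, gradient descent with step size below $1/\ell$ converges to a strict saddle only from a null set of starting points [16]. The Hessian of $\mathcal E$ is bounded. Below the threshold, such a descent from Gaussian initialization therefore converges to a true circle with probability zero.

### 4.3 Doubled Trajectories

For $\epsilon\in\{\pm1\}^n$, write $y^\epsilon_j=(R+a\epsilon_j)e^{i\theta_j}$.

**Theorem 3 (doubling).** *Let $K\to\infty$ and $K=o(n^{2/3})$, with $n$ even. There are $R\sim nh_K/2\pi$ and $a\sim\sqrt{\delta h_K/2I}$ for which the following hold when $n$ is large.*

*(a) For $\epsilon_j=(-1)^j$, the embedding $y^\epsilon$ is a nondegenerate local minimizer.*

*(b) Given $\gamma,\eta\in(0,1)$, there is an integer $B$ with this property. If $K\ge n^\gamma$ and $B$ divides $n$, then for at least $(2-\eta)^n$ vectors $\epsilon$ there is a nondegenerate local minimizer within distance $n^{-10}$ of $y^\epsilon$.*

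*All these minimizers have $S\sim R$ and $L\sim2a/h_K$. For fixed $k\ge2$, cells $j$ and $j+1$ are joined in the $k$-nearest-neighbor graph of the minimizer exactly when $\epsilon_j=\epsilon_{j+1}$.*

*Proof.* See Section B.3.

### 4.4 Restoring Self-Affinities

Define $\mathcal E^+$ with the same bandwidth, but include the terms $l=j$ in both normalizations and in the loss. Here $w_{jj}=1$.

**Theorem 4 (repair).** *There is an absolute constant $K_0$ such that, whenever $K_0\le K\le n/K_0$, some true circle is a nondegenerate local minimizer of $\mathcal E^+$.*

*Proof.* See Section B.2.

# Supplemental Notes

## A Proof of Theorem 1

For a displacement $u=(u_j)$, put

$$g_{jl}=\langle y_j-y_l,u_j-u_l\rangle,\qquad \beta_{jl}=(2q_{jl}-p_{jl})w_{jl}^2,\qquad(\Omega u)_j=\sum_{l\ne j}\omega_{jl}(u_j-u_l).$$

Up to a constant, $\mathcal E=\frac1n\sum p_{jl}\log(1+s_{jl})+\log\sum w_{jl}$. Its gradient is $\frac4n\Omega y$, and

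$$H(u):=\tfrac14D^2\mathcal E[u,u]=\frac1n\langle u,\Omega u\rangle+\frac1n\sum_{j\ne l}\beta_{jl}g_{jl}^2-\Big(\frac1n\sum_{j\ne l}q_{jl}w_{jl}g_{jl}\Big)^2.\tag{2}$$

We call these the *stress*, *stretching* and *normalization* terms. The Hessian is bounded because $|w_{jl}g_{jl}|\le|u_j-u_l|/2$.

At a critical point, $\sum\omega_{jl}s_{jl}=2\langle y,\Omega y\rangle=0$. Also $\sum\omega_{jl}(1+s_{jl})=\sum(p_{jl}-q_{jl})=0$. Subtracting gives

$$\sum_{j\ne l}\omega_{jl}=0.\tag{3}$$

Take $u_j=v_j\nu_j$. Then $\langle u,\Omega u\rangle=v^\top Mv$ with $M_{jl}=\Omega_{jl}\langle\nu_j,\nu_l\rangle$, and (3) says that $\operatorname{tr}M=0$. Write $2\sum q_{jl}w_{jl}^2g_{jl}^2=v^\top M'v$. Then $M'\succeq0$, and $\operatorname{tr}M'$ is four times the left side of (1).

Stability and $\beta_{jl}\le2q_{jl}w_{jl}^2$ give $M+M'\succeq0$. Taking the trace over the negative eigenspace of $M$ yields

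$$\operatorname{tr}M'\ge\tfrac12\|M\|_{\rm nuclear}\ge\frac{\|M\|_F^2}{2\|M\|_{\rm op}}.$$

Since $\|M\|_{\rm op}\le2\max_j\sum_l|\omega_{jl}|$, this proves (1). If $y$ lay on a line, taking every $\nu_j$ normal to it would force $p=q$. ∎

## B Proofs of Theorems 2–4

The plan is to diagonalize (2) in Fourier modes. The stretching term is nonnegative, and so is the stress term at low frequency. At high frequency, (3) pushes the stress eigenvalues down to a small negative constant. This constant competes with the stretching supplied by curvature in Theorem 2, and by the second circle in Theorem 3.

### B.1 Technical preparations and additional notation

The positive constants $c,C$ may change from line to line. Write $\hat f(\xi)=\int f(x)e^{i\xi x}dx$, and let $p_*$ be the $N(0,z^{-2})$ density. Put

$$w_*=\frac1{1+x^2},\quad q_*=\frac{w_*}\pi,\quad\omega_*=(p_*-q_*)w_*,\quad\beta_*=(2q_*-p_*)w_*^2,\quad J=\frac{z^2}4.$$

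**Lemma 5.** *We have $\int\omega_*=0$, and $\Lambda_*(\xi):=-\hat\omega_*(\xi)>0$ for $\xi\ne0$. Moreover $\beta_*\ge cw_*^3$, $\hat\beta_*>0$, and*

$$\int\beta_*=\int x^4\beta_*=I,\qquad\int x^2\beta_*=J.$$

*Proof.* We have $\int p_*w_*=\frac12=\int q_*w_*$ and $\int q_*w_*^2=\frac38$. Gaussian integration by parts, applied to $xw_*$, gives $\int p_*w_*^2=(1+z^2)/4$. The stated integrals follow from $x^2w_*=1-w_*$.

The expectation defining $z$ is $z$ times the normal Mills ratio at $z$. It is increasing, and equals about $0.494$ at $0.6$ and $0.504$ at $0.62$. Hence $0.6<z<0.62$, and

$$\max p_*/q_*=\sqrt{2\pi}\,z^{-1}e^{z^2/2-1}<1.85.$$

This gives $\beta_*\ge cw_*^3$.

Transforming $(1+x^2)\omega_*=p_*-q_*$ gives

$$\Lambda_*''-\Lambda_*=e^{-\xi^2/2z^2}-e^{-|\xi|},\qquad\Lambda_*(0)=\Lambda_*'(0)=0.$$

The right side is positive on $(0,2z^2)$, so $\Lambda_*>0$ on $(0,2z^2]$. Beyond $2z^2$ it is negative, which excludes a nonpositive local minimum. As $\Lambda_*$ vanishes at infinity, it stays positive.

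Finally, $\beta_*=w_*^3/\pi+(-\omega_*)w_*$. Since $\hat w_*>0$ and $\Lambda_*\ge0$, we get $\hat\beta_*>0$. ∎

**Ring configurations.** A *ring configuration* is $y^\epsilon$ with $\epsilon_j=(-1)^j$, where $n$ is even unless $a=0$. By symmetry its gradient is radial, with constant radial component on each circle. It is therefore critical if it is critical in $(R,a)$, or just in $R$ when $a=0$.

For $-n/2<d\le n/2$, put

$$h=2\pi R/n,\qquad x_d=2R\sin(\theta_d/2),\qquad\text{so that}\quad\tfrac2\pi h|d|\le|x_d|\le h|d|.$$

If $R\to\infty$, $h\to0$, and $f$ is continuous with $|f|\le Cw_*$, then

$$h\sum_df(x_d)e^{im\theta_d}=\hat f(m/R)+o(1)\quad\text{uniformly in }|m|\le n/2.\tag{4}$$

For bounded $m/R$, this is a dominated Riemann sum. If $|m|/R\to\infty$, both sides tend to zero. To see this for the sum, approximate $f$ by step functions and use $h|\sum e^{im\theta_d}|\le\pi R/|m|$ on any interval of indices.

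The perplexity increases with $\sigma$. When $n\sigma\to\infty$ and $\sigma\to0$, a Riemann sum gives $K\sim\sqrt{2\pi e}\,n\sigma/2\pi$. Thus bounded $K$ corresponds to bounded $n\sigma$, and $K=o(n)$ to $\sigma\to0$. When $1\ll K\ll n$, the condition $R\sigma\to1/z$ means $h\sim h_K$.

**Lemma 6.** *Let $K=o(n)$.*

*(i) A critical embedding with $L\le2$ has $S\ge c/(\sigma+1/n)$.*

*(ii) If $K\to\infty$, critical true circles satisfy $R\sigma\to1/z$.*

*(iii) If $K\to\infty$, the loss of a ring configuration, up to an additive constant, converges locally uniformly in $(R\sigma,a)$. The limit has a strict local minimum at $(1/z,0)$.*

*Proof.* (i) By (3), $\frac1n\sum p_{jl}(1-w_{jl})=\frac1n\sum q_{jl}(1-w_{jl})$. The left side is at most $CS^2(\sigma+1/n)^2$. The right side is at least $c\min(S^2,1)$. Indeed, if $S\le1$ then all $q_{jl}$ are comparable. If $S\ge1$, a fixed fraction of their mass lies on pairs at distance at least $1/2$. Since $\sigma\to0$, the claim follows.

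(ii) Write $w_d=w_*(x_d)$. By (3),

$$\sum_{d\ne0}p(\theta_d)w_d=\sum_{d\ne0}w_d^2\Big/\sum_{d\ne0}w_d.\tag{5}$$

Hence $p_0\ge\sum w_d^2/(\sum w_d)^2\ge c\min(h,1)$. As $p_0\asymp1/(n\sigma)\to0$, we get $R\sigma\le C$. Part (i) gives $R\sigma\ge c$. By (5), any limit point $\zeta$ of $R\sigma$ satisfies $\mathbb E(1+\zeta^2G^2)^{-1}=1/2$.

(iii) Put $\zeta=R\sigma$ and $b=a^2$. Riemann sums over even and odd $d$ give the limit

$$\tfrac12\mathbb E\log(1+\zeta^2G^2)+\tfrac12\mathbb E\log(1+4b+\zeta^2G^2)+\log\frac{1+(1+4b)^{-1/2}}\zeta.$$

Use the variables $(\log\zeta,b)$. At $\zeta=1/z$, $b=0$, the gradient vanishes. The Hessian form there is $(t,b)\mapsto(1-z^2)(t-b)^2+(2-z^2)b^2$, which is positive definite. ∎

**The spectrum of the stress matrix.** Let $1\ll K\ll n$. Consider a critical ring configuration with $R\sigma\to1/z$ and $0\le a\to0$. Then $p_0\sim hz/\sqrt{2\pi}$ and $\lambda\sim h/\pi$, so

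$$\mu:=p_0-\lambda\sim-\delta h.$$

Two cells with signs $\epsilon,\epsilon'$ and angular separation $\theta$ have squared distance

$$s=a^2(\epsilon-\epsilon')^2+(1+a\epsilon/R)(1+a\epsilon'/R)x^2,\qquad x=2R\sin(\theta/2).\tag{6}$$

This defines $w$, $\omega$ and $\beta$ for every $\theta$, including $\theta=0$. Expand the stress in the signs as

$$\omega=\omega^{(0)}+(\epsilon+\epsilon')\omega^{(1)}+\epsilon\epsilon'\omega^{(2)}.$$

At fixed $\lambda$ we have $\partial\omega/\partial s=\beta$. Taylor expansion therefore gives, uniformly in $\theta$,

$$\begin{aligned}\omega^{(0)}&=h\,(\omega_*+o(w_*^2)),&\omega^{(1)}&=O(hw_*^2a/R),\\ \omega^{(2)}&=-2a^2h\,(\beta_*+o(w_*^2)),&\beta&=h\,(\beta_*+o(w_*^3)).\end{aligned}\tag{7}$$

The starred functions are evaluated at $x$. In particular, every $\beta_{jl}$ is positive.

Let a subscript $d$ denote evaluation at $\theta_d$, and put $\tilde\omega_d=\omega^{(0)}_d+(-1)^d\omega^{(2)}_d$. With sums that include $d=0$, define

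$$\Lambda_m=\sum_d\tilde\omega_d(1-\cos m\theta_d),\qquad\Gamma_m=2\sum_{d\text{ even}}\omega^{(1)}_d(1-\cos m\theta_d),\qquad F_m=-\sum_d\omega^{(0)}_d\cos m\theta_d.$$

If $a=0$, the vector $e^{im\theta_j}$ is an eigenvector of $\Omega$ with eigenvalue $\Lambda_m$. If $a>0$, then $\Omega$ acts on the pair $e^{im\theta_j}$, $(-1)^je^{im\theta_j}$ by the matrix

$$\begin{pmatrix}\Lambda_m&\Gamma_m\\\Gamma_m&\Lambda'_m\end{pmatrix},\qquad\Lambda'_m=\Lambda_{m+n/2}.$$

**Lemma 7.**

*(i) We have $\Lambda_0=0$, $\Lambda_1=O(a^2R^{-4})$ and $\Gamma_m=O\big(\frac aR\min(1,m^2/R^2)\big)$. If $a>0$, then $\Lambda'_m=O((1+m^2)/R^2)$.*

*(ii) For each fixed $M$, we have $\Lambda_m\ge c_M(m/R)^3$ whenever $2\le m\le MR$.*

*(iii) For some constant $M_0$, we have $0<F_m\le Ce^{-m/2R}$ whenever $M_0R\le m\le n/2$.*

*(iv) If $a=0$, then $\Lambda_m=\mu+F_m$. If $a>0$, then uniformly in $|m|\le n/3$,*

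$$\Lambda_m=\mu+F_m+o(a^2),\qquad\Lambda'_m=\mu+2a^2\hat\beta_*(m/R)+o(a^2+h).$$

*Proof.* (i) We use

$$1-\cos m\theta\le m^2(1-\cos\theta)=m^2x^2/2R^2.$$

With (7), this bounds $\Gamma_m$ and gives $\Lambda'_m-\Lambda'_1=O((1+m^2)/R^2)$. The equation $\Omega y=0$ reads $R\Lambda_1+a\Gamma_1=0$ and $R\Gamma_1+a\Lambda'_1=0$. The remaining claims follow.

(ii) Put $\xi=m/R$. If $\xi$ stays away from zero, use $\Lambda_m=\Lambda_*(\xi)+o(1)$. Suppose instead that $\xi\to0$, and write

$$\Lambda_m=m^2\Lambda_1-\sum_d\tilde\omega_dD(\theta_d),\qquad D(\theta)=m^2(1-\cos\theta)-(1-\cos m\theta)\ge0.$$

The first term is $o(\xi^3)$. By (7), there is a fixed $X$ such that $-\tilde\omega_d\ge hw_*(x_d)^2/5$ when $|x_d|\ge X$. The terms with $|x_d|<X$ total $O(\xi^4)$, because $D\le Cm^4\theta^4$.

On $[\pi/m,2\pi/m]$ we have $D\ge2$, $x\ge X$ and $w_*^2\ge c\xi^4$. These angles contribute at least $ch(n/m)\xi^4\ge c\xi^3$. All remaining terms are nonnegative.

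(iii) Fix the two signs. By (6), $w$ is a multiple of a Poisson kernel:

$$w(\theta)=\alpha\sum_{m\in\mathbb Z}\rho^{|m|}e^{im\theta},\qquad1-\rho\sim1/R,\qquad\alpha\sim1/2R.$$

Write $[f]_m$ for the Fourier coefficients of a function on the continuous circle. The $[p]_l$ are nonnegative, and

$$\sum_l[p]_l\rho^{-l}=p_0\exp\frac{(1-\rho)^2}{2\rho\sigma^2}\le Ch.$$

For $m\ge0$, convolution and the bound $\rho^{|m-l|}\le\rho^{m-l}$ give

$$0\le[pw]_m\le Ch\alpha\rho^m,\qquad[w^2]_m=\alpha^2\rho^m\Big(m+\frac{1+\rho^2}{1-\rho^2}\Big).$$

Now $\omega=pw-\lambda w^2$. For $|m|\ge M_0R$ with $M_0$ large, it follows that $0<-n[\omega]_m\le Ce^{-|m|/2R}$. Average over the signs and use $F_m=-n\sum_{l\equiv m\ (\mathrm{mod}\ n)}[\omega^{(0)}]_l$.

(iv) By (3), $\sum_d\tilde\omega_d=\tilde\omega_0=\mu$. Hence

$$\Lambda_m=\mu+F_m-\sum_d(-1)^d\omega^{(2)}_d\cos m\theta_d.$$

Apply (4) and (7) at $m$ and at $m+n/2$. In the latter case, (iii) gives $F_{m+n/2}=O(e^{-c/h})=o(h)$. ∎

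**Polar displacements.** Write $u_j=e^{i\theta_j}(v_j+it_j)$ and $r_j=R+a\epsilon_j$. With $\theta=\theta_l-\theta_j$,

$$g_{jl}=(r_j-r_l)(v_j-v_l)+(1-\cos\theta)(r_lv_j+r_jv_l)+\sin\theta\,(r_jt_l-r_lt_j).\tag{8}$$

We extend $H$ to a Hermitian form in complex $(v,t)$. The stress term is then the average of the scalar stress forms of $e^{\pm i\theta_j}(v_j\pm it_j)$.

To prove bounds uniformly in a frequency $m$, it suffices to treat sequences along which $m/R$ converges in $[0,\infty]$.

### B.2 Main proof argument

**Proof of Theorem 2(a).** Suppose that stable embeddings have $L\to1$ along a subsequence, and put $h=2\pi S/n$. Lemma 6(i) gives $h\ge c$. Its proof also applies to uniform affinities on a fixed number of neighbors.

For cells $d$ steps apart, $w_{jl}\asymp(hd)^{-2}$ and $q_{jl}\asymp d^{-2}$, while $p_{jl}\le Ce^{-cd^2}$. Thus $\sum_l|\omega_{jl}|\le Ch^{-2}$, and $|\omega_{j,j+d_0}|\ge ch^{-2}$ for some fixed $d_0$.

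Choose $\nu_j$ perpendicular to $y_{j+1}-y_j$. After division by $h$, any fixed number of consecutive cells have mutual distances tending to those of consecutive integers, uniformly in $j$. They are therefore asymptotically collinear. For fixed $d$, this gives

$$\langle y_j-y_{j+d},\nu_j\rangle=o(h),\qquad\langle\nu_j,\nu_{j+d}\rangle^2\to1.$$

By dominated convergence, the left side of (1) is $o(nh^{-2})$. The right side is at least $cnh^{-2}$, a contradiction. ∎

**Proof of Theorem 2(b).** By Lemma 6, a critical radius exists, and every critical radius has $h\sim h_K$. The Hessian splits over the modes $(v_j,t_j)=(V,T)e^{im\theta_j}$. By conjugation we may take $0\le m\le n/2$.

The stress term is $\frac12\sum_\pm\Lambda_{m\pm1}|V\pm iT|^2$. With $E=e^{im\theta_d}$, formula (8) becomes, up to a phase,

$$g=\frac{x_d^2}{2R}(1+E)V+x_d\cos(\theta_d/2)(E-1)T.$$

The normalization term vanishes unless $m=0$.

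*The mode $m=0$.* Here $T$ is a rotation, and (4) gives

$$H=(I-\tfrac14+o(1))|V|^2/R^2,\qquad I-\tfrac14>0.$$

Every critical radius is thus a strict local minimum in $R$, so there is only one.

*Modes with $m\ge1$ and $m/R$ bounded.* By Lemma 7(i)–(ii), the stress term is nonnegative, and it is positive definite for $m\ge3$. For $m=1,2$, it vanishes only when $V+iT=0$. For $m=1$, this is a translation. For $m=2$, it gives $|g|=x_d^2|V|/R$, so the stretching term is positive.

*Modes with $m/R\to\infty$.* By (4), the stretching term is

$$(1+o(1))\Big(\frac I{2R^2}|V|^2+2J|T|^2\Big).$$

By Lemma 7(iii)–(iv), the stress term is at least $\mu(|V|^2+|T|^2)$. These modes are therefore positive if $\liminf I/(2\delta hR^2)>1$. Since $R=nh/2\pi$,

$$\frac I{2\delta hR^2}=\frac{2\pi^2I}{\delta n^2h^3}\sim\Big(\frac K{c_*n^{2/3}}\Big)^3.\tag{9}$$

This proves nondegenerate local minimality above the threshold.

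Conversely, suppose the limit superior of (9) is less than one. For $m\ge1+3R\log(1/h)$, we have $F_{m\pm1}=o(h)$. Taking $T=0$ gives

$$H=\Big(\frac I{2R^2}-\delta h+o(h)\Big)|V|^2<0.$$

These radial modes span a real space of dimension $n-O(R\log(1/h))=(1-o(1))n$. ∎

**Proof of Theorem 4.** It suffices to treat sequences with $K\to\infty$ and $K=o(n)$. Including the diagonal changes $p_0$ and $\lambda$ by factors $1+o(1)$. Formula (2), Lemma 6(iii) and Lemma 7(i)–(iii) are unaffected. In particular, there is a critical true circle with $R\sigma\to1/z$.

The sum in (3) now includes $l=j$, so Lemma 7(iv) becomes $\Lambda_m=F_m$. Hence $\Lambda_m>0$ for all $2\le m\le n/2$. The arguments in the first two cases above now cover every mode. ∎

### B.3 Construction of the doubled minimizers

**Proof of Theorem 3(a).** Here $hR^2\asymp n^2/K^3\to\infty$. Minimize the loss over ring configurations with $(R\sigma,a)$ in a small closed box around $(1/z,0)$. By Lemma 6(iii), the minimizers converge to the center, and so are critical points.

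They have $a\ne0$, because the radial mode $m=n/2$ of the critical true circle is negative. By symmetry we may take $a>0$. Lemma 7(i) and (iv), at $m=1$, give $\mu+2Ia^2=o(a^2+h)$. Therefore

$$a^2\sim\frac{\delta h}{2I},\qquad aR\to\infty,\qquad\Lambda'_m=2a^2\big(\hat\beta_*(m/R)-I+o(1)\big).\tag{10}$$

The Hessian now splits over the modes

$$(v_j,t_j)=(V+\epsilon_jV',\ T+\epsilon_jT')\,e^{im\theta_j},\qquad0\le m\le n/4.$$

Put $A_\pm=V\pm iT$, $A'_\pm=V'\pm iT'$ and $\psi=aV'$. The stress term is

$$\frac12\sum_\pm\Big(\Lambda_{m\pm1}|A_\pm|^2+\Lambda'_{m\pm1}|A'_\pm|^2+2\Gamma_{m\pm1}\operatorname{Re}A_\pm\overline{A'_\pm}\Big).$$

Since $\beta>0$, we may bound the stretching term from below by keeping only bounded $x=x_d$, and then enlarging the bound. By (4), the signs $\epsilon,\epsilon'$ of the two cells average in the limit as independent uniform signs. In each of three cases we define a norm $N$ and prove that $H\ge cN^2$.

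*Case 1: $m/R\to\infty$.* Put $\phi=aV$ and $N^2=|\phi|^2+|\psi|^2+|T|^2+|T'|^2$. By (8), up to a phase,

$$g=(\epsilon-\epsilon')(1-E)\phi+(1-\epsilon\epsilon')(1+E)\psi+x(E-1)T+x(\epsilon'E-\epsilon)T'+o(N).\tag{11}$$

Oscillating terms and terms odd in $x$ disappear from the sum of $\beta|g|^2$. The stretching term is thus at least

$$4I(|\phi|^2+|\psi|^2)+2J(|T|^2+|T'|^2)-o(N^2).$$

By Lemma 7 and (10), the stress term is at least $-2I(|\phi|^2+|\psi|^2)-o(N^2)$. Here the terms containing $\Gamma$ are $O(N^2/(aR))$. Hence $H\ge cN^2$.

*Case 2: $m/R\to\xi\in(0,\infty)$.* Put $N^2=|V|^2+|T|^2+|\psi|^2+|T'|^2$. Formula (11) holds with its first term absorbed into $o(N)$. Keeping only its components along $\epsilon$, $\epsilon'$ and $\epsilon\epsilon'$, we bound the stretching term below by

$$2(I+\hat\beta_*(\xi))|\psi|^2+2J|T'|^2-o(N^2).$$

Adding the stress term and using (10),

$$H\ge\Lambda_*(\xi)(|V|^2+|T|^2)+4\hat\beta_*(\xi)|\psi|^2+2J|T'|^2-o(N^2).$$

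Lemma 5 gives $H\ge cN^2$.

*Case 3: $\xi:=\max(m,1)/R\to0$.* Remove rigid motions by requiring $T=0$ when $m=0$, and $A_-=0$ when $m=1$. Introduce the strain $U$, the shear $W$ and the norm $N$ by

$$U=\frac{V+imT}R,\qquad W=T'+\frac aR(imV-T),$$

$$N^2=\xi^3(|V|^2+|T|^2)+|U|^2+|W|^2+|\psi|^2.$$

Expanding (8) for bounded $x$ gives

$$g=x^2U+2(1-\epsilon\epsilon')\psi+x(\epsilon'-\epsilon)W+o(N).$$

Indeed, the error is $O\big(\xi^2(|V|+|T|)+\xi(|T'|+|\psi|)+|V'|/R\big)$, and $|T'|\le|W|+a\xi(|V|+|T|)$.

When $m=0$, we also have $|g|\le C(1+x^2)N$ for all pairs. The normalization term is then $-|U/2+\psi|^2+o(N^2)$, and it vanishes for other $m$. By Lemma 5, the stretching and normalization terms together are at least

$$(1-z^2)|U/2-\psi|^2+(2-z^2)|\psi|^2+2J|W|^2-o(N^2).\tag{12}$$

In the stress term, $\Lambda'_{m\pm1}$ is both $o(a^2)$ and $O(\xi^2)$. Using the bound on $T'$, its contribution is $o(N^2)$. By Lemma 7(i), so are the contributions of $\Gamma_{m\pm1}$ and $\Lambda_{\pm1}$.

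Lemma 7(ii) supplies $c\xi^3|A_\pm|^2$ whenever $m\pm1\ge2$. The remaining amplitudes are

$$A_\pm=RU\ \ (m=0),\qquad A_-=0\ \ (m=1),\qquad A_-=3A_+-2RU\ \ (m=2).$$

Their contribution to $N^2$ is controlled by those stress terms and (12). Hence $H\ge cN^2$ here too.

In all three cases, $N^2\ge c\min(R^{-3},a^2)(|V|^2+|T|^2+|V'|^2+|T'|^2)$. The Hessian therefore has three zero eigenvalues, from rigid motions, and all its other eigenvalues are at least $n^{-4}$. ∎

**Proof of Theorem 3(b).** We replace the alternating pattern by patterns that smooth kernels can barely distinguish from it.

*Counting patterns.* Let $b_r(B)$ count the blocks in $\{\pm1\}^B$ with $\sum_{j=1}^B\epsilon_jj^t=0$ for $0\le t<r$. Suppose two such blocks have the same $r$th moment. Then the first, followed by the negative of the second, has vanishing moments through order $r$. Cauchy–Schwarz gives

$$b_{r+1}(2B)\ge\frac{b_r(B)^2}{2B^{r+1}+1},\qquad b_0(B)=2^B.$$

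For fixed $r$, it follows that $b_r(B)\ge(2-\eta)^B$ when $B$ is a large multiple of $2^r$.

Call $\epsilon$ *admissible* if it is a concatenation of such blocks, or is one of the two alternating patterns. For smooth periodic $f$, every admissible pattern satisfies

$$\Big|\sum_j\epsilon_jf(\theta_j)\Big|\le C_{r,B}\,n^{1-r}\|f^{(r)}\|_\infty.\tag{13}$$

For concatenations, apply Taylor's theorem on each block. For alternating patterns, sum by parts $r$ times.

*Comparing gradients.* Keep $R$ and $a$ from part (a). Call a quantity *negligible* if it is $O(n^{C-\gamma r/2})$, with $C$ independent of $r$.

For fixed signs, consider $p$, $w$ and the polar components of $y_j-y_l$ as functions of $\theta_l-\theta_j$. They are analytic and bounded by $n^C$ in a strip of width $c/R$. By (13) and Cauchy's estimates, the sum over $l$ of a fixed polynomial in these functions changes only negligibly between admissible patterns that agree at $j$.

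Terms with $l=j$ may be included in these sums. They add nothing to the gradient or to (2), and they add exactly $n$ to $\sum w_{jl}$. Compare $\epsilon$ with the alternating pattern that agrees with it at $j$. We find that $\lambda$ changes negligibly and that $\nabla\mathcal E(y^\epsilon)$ is negligible.

*Comparing Hessians.* In the same way, up to negligible error, the Hessian in polar components has $2\times2$ blocks

$$D_{\epsilon_j}\mathbf 1_{j=l}+Q_{\epsilon_j,\epsilon_l}(\theta_l-\theta_j).$$

The matrices $D_\pm$ and the analytic kernels $Q_{\pm,\pm}$ do not depend on the pattern. The kernels include the normalization term. Truncating their Fourier series at degree $R\log^2n$ causes an error smaller than any power of $n$.

By (13), the vectors

$$\sqrt{2/n}\,\mathbf 1\{\epsilon_j=\pm1\}\,e^{im\theta_j},\qquad|m|\le R\log^2n,$$

are orthonormal up to negligible error. Each pattern has $n/2$ signs of each kind. So there is a unitary map, respecting the splitting by sign, that carries these vectors to those of the alternating pattern with negligible error. It conjugates the two Hessians up to negligible error. Their ordered eigenvalues therefore differ negligibly.

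*Correcting to a critical point.* Choose $r$ large. The fourth smallest Hessian eigenvalue at $y^\epsilon$ is then at least $n^{-4}/2$. The Hessian is negligible on infinitesimal rigid motions, because the gradient is equivariant and negligible. On their orthogonal complement, it is therefore at least $n^{-4}/4$.

The third derivatives of $\mathcal E$ are uniformly bounded, since the first three derivatives of $\log w_{jl}$ are. By Taylor's theorem, the restriction of $\mathcal E$ to that complement has an interior, nondegenerate minimum in the ball of radius $n^{-10}$ about $y^\epsilon$. By invariance under rigid motions, this point is a nondegenerate local minimizer of $\mathcal E$.

**Completing the argument.** By (6),

$$\frac{|y^\epsilon_j-y^\epsilon_l|^2}{|e^{i\theta_j}-e^{i\theta_l}|^2}=r_jr_l+\frac{a^2(\epsilon_j-\epsilon_l)^2}{|e^{i\theta_j}-e^{i\theta_l}|^2}.$$

Some consecutive cells have opposite signs, and $a/h\to\infty$. Hence $S\sim R$ and $L\sim2a/h$.

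Every block contains both signs. Each cell therefore has $k$ others on its own circle within distance $O(h)=o(a)$, and its $k$ nearest neighbors all lie on that circle. If cells $j$ and $j+1$ share a circle, each is among the other's two nearest neighbors. A perturbation of size $n^{-10}$ changes none of these conclusions. ∎
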